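\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\title{On Orthogonal Rounding for Sparse Graph Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le and Weber showed that ground-state energies control how the value of a
Lipschitz optimization task changes between bounded-degree graphs of different
sizes, up to an explicit error that vanishes on hyperfinite families. Their
error bounds rest on the Shapley--Folkman lemma and on randomized rounding. We
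give a self-contained proof of the full theorem that uses neither. We round a
fractional assignment one component at a time, always moving its quotient as
little as possible and never reviving a zero weight. Minimality forces the
moves to be short and pairwise orthogonal. Pythagoras' theorem then gives both
$\ell^2$ rates with the original constants, and Cauchy--Schwarz gives the
$\ell^1$ rate with a smaller constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A model trained on small graphs can predict optimization values on large ones
only if its features retain the information that those values depend on.
\citet{le2026} study this question through the \emph{quotient set}
$\cS_q(G)$, which lists the vertex and edge statistics of all $q$-state
assignments of $G$. Ground-state energies see only the convex hull of this
set. Their main result (Theorem~11 of that paper, which incorporates its
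Theorem~5) bounds the resulting loss for graphs that fall into small
components after few edge deletions.

The substance of the result is a rounding statement: every point of
$\conv\cS_q(G)$ is close to the quotient of one assignment. The known proof has
two stages. First, the Shapley--Folkman lemma rewrites the point exactly, with
only a few components left fractional. Then those components are rounded, and
a separate estimate bounds the error.

We show that the first stage can be dropped. If the components are rounded
greedily, the errors made at different steps are orthogonal. Their squares
therefore add, and the number of nonzero errors is at most the dimension. This
one observation supplies both the cancellation usually obtained from
independence and the dimension bound usually obtained from Shapley--Folkman
(Table~\ref{tab:comparison}).

\begin{table}[ht]
\caption{Where each rate comes from. The graph has $n$ vertices, its
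components after deletion have at most $K$ vertices, and $r_q=O(q^2)$ bounds
the dimension of the quotient set.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Rate & \citet{le2026} & From Lemma~\ref{lem:orthogonal}\\
\midrule
$\sqrt{K/n}$ in $\ell^2$ & independent rounding & Pythagoras\\
$\sqrt{r_q}\,K/n$ in $\ell^2$ & Shapley--Folkman, independent rounding
 & same sum, $\leq r_q$ nonzero terms\\
$r_qK/n$ in $\ell^1$ & Shapley--Folkman, diameter bound & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
 \item \textbf{One rounding rule.}
 We define a greedy rule whose moves are short and pairwise orthogonal
 (Lemma~\ref{lem:orthogonal}). Each property follows by comparing a minimizer
 with an explicit competitor.

 \item \textbf{The transfer theorem at full strength.}
 We deduce the convexification and transfer theorems for all parameters and in
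 both norms (Theorems~\ref{thm:convexification} and~\ref{thm:transfer}). No
 result on Minkowski sums, faces, or sparse convex combinations is used.
\end{enumerate}

\subsection{Related work}

\textbf{Quotient sets.}
Quotient sets of sparse graphs and their convergence were studied by
\citet{bollobas2011} and \citet{borgs2017}. Apart from one improved constant,
Theorems~\ref{thm:convexification} and~\ref{thm:transfer} are due to
\citet{le2026}. We keep their short arguments for restoring deleted edges and
for passing to task values, and write these out in full. What we replace is
the rounding argument.

\textbf{Proofs of Shapley--Folkman bounds.}
The lemma and its Euclidean consequence appear in \citet{starr1969}, and our
estimate~\eqref{eq:pythagoras} is an instance of that classical bound. The
shortest earlier route we know lifts to a space with one extra coordinate per
summand, applies the conic Carath\'eodory theorem, and counts nonzero
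coefficients (\citealp{zhou1993}; see \citealp[Lemma~2.3]{fradelizi2018}). It
then adds variances as in \citet{cassels1975}. The recent proof of
\citet[Section~4]{dey2026} also has two stages: it lowers the dimensions of
faces along linear dependences and then rounds at random. \citet{starr1981}
gives an elementary sequential construction, at the price of a weaker bound.

\textbf{Sequential rounding.}
Freezing a variable once it reaches the boundary goes back at least to
\citet{beck1981}. Compensating for one rounded variable by a least-squares
adjustment of the others, and analyzing the error in orthogonal pieces, is the
idea of the nearest-plane algorithm \citep{babai1986} and of the Gram--Schmidt
walk \citep{bansal2018}. These are the closest antecedents of our rule, which
solves one constrained least-squares problem per component. We do not know of
an earlier statement of Lemma~\ref{lem:orthogonal}.

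\section{Quotient sets and fractional assignments}
\label{sec:quotients}

We first fix notation, following \citet{le2026}. All graphs are finite, simple
and nonempty, with maximum degree at most $D$. Fix $q\geq1$ and write
$[q]:=\{1,\ldots,q\}$.

\begin{definition}[Quotient set]
Let $G$ have $n$ vertices. The \emph{quotient} of an assignment
$c:V(G)\to[q]$ is $G/c:=(p,W)\in\mathbb R^{q+q^2}$, where
\[
 p_i:=\tfrac1n\#\{v:c(v)=i\},\qquad
 W_{ij}:=\tfrac1n\#\{(u,v):uv\in E(G),\ c(u)=i,\ c(v)=j\}.
\]
The set of all quotients of $G$ is denoted by $\cS_q(G)$.
\end{definition}

Quotients belong to the convex set $\mathsf Y_{D,q}$ of nonnegative pairs
$(p,W)$ with $\sum_ip_i=1$, $W=W^\top$ and $\sum_jW_{ij}\leq Dp_i$ for all $i$.
All norms are entrywise, so $\|G/c\|_2^2\leq\|p\|_1^2+\|W\|_1^2\leq1+D^2$. For
$s\in\{1,2\}$, let $d_{{\rm H},s}$ be the Hausdorff distance in $\|\cdot\|_s$.
The \emph{convexification gap} is
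\[
 \kappa_{q,s}(G):=d_{{\rm H},s}\bigl(\cS_q(G),\conv\cS_q(G)\bigr).
\]
The dimension in the bounds is that of the subspace
\[
 U_q:=\Bigl\{(p,W):W=W^\top,\ \sum_ip_i=\sum_{i,j}W_{ij}=0\Bigr\},
 \qquad r_q:=\dim U_q=(q-1)+\frac{q(q+1)}2-1.
\]

\textbf{Decompositions.}
An \emph{$(\varepsilon,K)$-decomposition} of $G$ is a graph $H$, obtained by
deleting at most $\varepsilon n$ edges, whose components $C_1,\ldots,C_m$ have
at most $K$ vertices each. A sequence of graphs is \emph{hyperfinite} if for
each $\varepsilon>0$ all its members have such a decomposition with a common
$K$.

Put $\lambda_k:=|V(C_k)|/n$. An assignment $\sigma:V(C_k)\to[q]$ contributes
the vector $v_{k,\sigma}:=\lambda_k\cdot(C_k/\sigma)$ to the quotient of $H$,
and
\begin{equation}
 \|v_{k,\sigma}\|_2^2\leq(1+D^2)\lambda_k^2.
 \label{eq:size}
\end{equation}

\begin{definition}[Fractional assignment]
A \emph{fractional assignment} of $H$ is a family of weights
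$x_{k,\sigma}\geq0$ with $\sum_\sigma x_{k,\sigma}=1$ for every $k\in[m]$. Its
quotient is
\[
 Qx:=\sum_{k,\sigma}x_{k,\sigma}v_{k,\sigma},
\]
and its support is $\supp x:=\{(k,\sigma):x_{k,\sigma}>0\}$. We call $x$
\emph{integral on $C_k$} if $x_{k,\sigma}=1$ for some $\sigma$.
\end{definition}

An ordinary assignment $c$ gives the fractional assignment $\mathbf 1_c$ with
weight one on each restriction $c|_{C_k}$, and $Q\mathbf 1_c=H/c$. Every $x$
that is integral on all components has this form.

\section{Hyperfinite convexification by orthogonal rounding}
\label{sec:rounding}

We now give the rounding rule. Start from any fractional assignment $x^0$. For
$k=1,\ldots,m$, let $X_k$ be the set of fractional assignments that are
integral on $C_k$ and supported in $\supp x^{k-1}$, and choose
\begin{equation}
 x^k\in\operatorname*{arg\,min}_{x\in X_k}\|Qx-Qx^{k-1}\|_2 .
 \label{eq:rule}
\end{equation}
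The set $X_k$ is nonempty and compact, so a minimizer exists; ties are broken
arbitrarily. Supports only shrink, so an integral component stays integral.
Thus $x^m$ is an ordinary assignment.

\begin{lemma}[Orthogonal moves]
\label{lem:orthogonal}
The moves $e_k:=Qx^k-Qx^{k-1}$ satisfy $\|e_k\|_2^2\leq(1+D^2)\lambda_k^2$ and
are pairwise orthogonal.
\end{lemma}

The move $e_k$ is short because step $k$ could have changed $C_k$ alone. It is
orthogonal to each later move because step $k$ could have added a small
multiple of that move, with either sign. Appendix~\ref{app:lemma} writes out
these two comparisons. All moves lie in $U_q$, so at most $r_q$ of them are
nonzero, and summing their squared lengths gives the next theorem
(Appendix~\ref{app:convexification}).

\begin{theorem}[Hyperfinite convexification]
\label{thm:convexification}
If an $n$-vertex graph $G$ has an $(\varepsilon,K)$-decomposition, then
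\begin{align}
 \kappa_{q,1}(G)&\leq\rho_1(G):=4\varepsilon+\frac{2(1+D)r_qK}{n},
 \label{eq:l1}\\
 \kappa_{q,2}(G)&\leq\rho_2(G):=4\varepsilon+\sqrt{1+D^2}\,
 \min\Bigl\{\sqrt{r_q}\,\frac Kn,\sqrt{\frac Kn}\Bigr\}.
 \label{eq:l2}
\end{align}
In~\eqref{eq:l1}, the factor $2(1+D)$ may be lowered to $\sqrt{2(1+D^2)}$. For
fixed $q$, both gaps tend to zero along any hyperfinite sequence with
$n\to\infty$.
\end{theorem}

For each target in the hull, the proof produces one assignment that meets both
bounds at once.

\begin{remark}[The deletion term]
\label{rem:four}
\citet{le2026} leave the best coefficient of $\varepsilon$ open. Complete
graphs show that $4$ cannot be replaced in~\eqref{eq:l1} by a smaller constant
independent of $D$ and $q$ (Appendix~\ref{app:four}). The proofs of the
theorems do not use this fact.
\end{remark}

\section{Transfer of task values between graphs}
\label{sec:transfer}

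We next compare two graphs $G,G'$ of arbitrary orders. Define
\begin{align*}
 \delta_{q,s}(G,G')&:=d_{{\rm H},s}\bigl(\cS_q(G),\cS_q(G')\bigr),\\
 \eta_{q,s}(G,G')&:=d_{{\rm H},s}\bigl(\conv\cS_q(G),\conv\cS_q(G')\bigr).
\end{align*}
A probe $\theta=(a,B)$, with $a\in\mathbb R^q$ and $B$ a symmetric $q\times q$
matrix, has norm $\|\theta\|_*:=\|(a,B/2)\|_\infty$. Its ground-state energy
and the resulting energy discrepancy are
\[
 \gamma_\theta(G):=\min_{(p,W)\in\cS_q(G)}
 \bigl(\langle a,p\rangle+\tfrac12\langle B,W\rangle\bigr),
 \qquad
 \eta_q(G,G'):=\sup_{\|\theta\|_*\leq1}|\gamma_\theta(G)-\gamma_\theta(G')|.
\]

\begin{theorem}[Task-value size transfer]
\label{thm:transfer}
For all $G,G'$ we have $\eta_{q,1}(G,G')=\eta_q(G,G')$ and, for $s\in\{1,2\}$,
\begin{equation}
 \eta_{q,s}(G,G')\leq\delta_{q,s}(G,G')
 \leq\eta_{q,s}(G,G')+\kappa_{q,s}(G)+\kappa_{q,s}(G').
 \label{eq:sandwich}
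\end{equation}
Every $F:\mathsf Y_{D,q}\to\mathbb R$ that is $L_s$-Lipschitz for
$\|\cdot\|_s$ satisfies
\begin{equation}
 \Bigl|\min_{\cS_q(G)}F-\min_{\cS_q(G')}F\Bigr|
 \leq L_s\bigl(\eta_{q,s}(G,G')+\kappa_{q,s}(G)+\kappa_{q,s}(G')\bigr),
 \label{eq:transfer}
\end{equation}
and likewise with maxima. For affine $F$, the two $\kappa$ terms
in~\eqref{eq:transfer} may be omitted. If $G$ and $G'$ have decompositions
with parameters $(\varepsilon_G,K_G)$ and $(\varepsilon_{G'},K_{G'})$, then the
$\kappa$ terms in both displays may be replaced by $\rho_s(G)+\rho_s(G')$,
each computed from that graph's own parameters.
\end{theorem}

This includes every assertion of Theorem~11 of \citet{le2026}, with the same
constants. The proof is in Appendix~\ref{app:transfer}.

\section{Discussion}

The three rates in the transfer theorem all come from one orthogonal
decomposition of the rounding error. The rule that produces it makes no
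reference to the dimension, which enters only when the nonzero moves are
counted. Graph structure enters Lemma~\ref{lem:orthogonal} only through
\eqref{eq:size}, so the same proof applies to any bounded vector of statistics
that is additive over components. The neural encoder and statistical results
of \citet{le2026} are separate from the transfer theorem, and we have not
revisited them. We also do not determine the best coefficient of $\varepsilon$
at a fixed degree bound or in $\ell^2$.

\begin{thebibliography}{99}

\bibitem[Babai(1986)]{babai1986}
L.~Babai.
On Lov\'asz' lattice reduction and the nearest lattice point problem.
\emph{Combinatorica}, 6:1--13, 1986.

\bibitem[Bansal et~al.(2018)]{bansal2018}
N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett.
The Gram--Schmidt walk: a cure for the Banaszczyk blues.
In \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}, 2018.

\bibitem[Beck and Fiala(1981)]{beck1981}
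J.~Beck and T.~Fiala.
``Integer-making'' theorems.
\emph{Discrete Applied Mathematics}, 3:1--8, 1981.

\bibitem[Bollob\'as and Riordan(2011)]{bollobas2011}
B.~Bollob\'as and O.~Riordan.
Sparse graphs: metrics and random models.
\emph{Random Structures \& Algorithms}, 39:1--38, 2011.

\bibitem[Borgs et~al.(2017)]{borgs2017}
C.~Borgs, J.~Chayes, and D.~Gamarnik.
Convergent sequences of sparse graphs: a large deviations approach.
\emph{Random Structures \& Algorithms}, 51:52--89, 2017.

\bibitem[Cassels(1975)]{cassels1975}
J.~W.~S. Cassels.
Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society},
78:433--436, 1975.

\bibitem[Dey and Xu(2026)]{dey2026}
S.~S. Dey and J.~Xu.
Asymptotically strong dual of smooth nonconvex problems: a smooth
Shapley--Folkman perspective.
arXiv:2601.19003, 2026.

\bibitem[Fradelizi et~al.(2018)]{fradelizi2018}
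M.~Fradelizi, M.~Madiman, A.~Marsiglietti, and A.~Zvavitch.
The convexification effect of Minkowski summation.
\emph{EMS Surveys in Mathematical Sciences}, 5:1--64, 2018.

\bibitem[Le and Weber(2026)]{le2026}
T.~Le and M.~Weber.
On sparse graph limits for neural combinatorial optimization.
arXiv:2611.01069, 2026.

\bibitem[Starr(1969)]{starr1969}
R.~M. Starr.
Quasi-equilibria in markets with non-convex preferences.
\emph{Econometrica}, 37:25--38, 1969.

\bibitem[Starr(1981)]{starr1981}
R.~M. Starr.
Approximation of points of the convex hull of a sum of sets by points of the
sum: an elementary approach.
\emph{Journal of Economic Theory}, 25:314--317, 1981.

\bibitem[Zhou(1993)]{zhou1993}
L.~Zhou.
A simple proof of the Shapley--Folkman theorem.
\emph{Economic Theory}, 3:371--372, 1993.

\end{thebibliography}

\appendix

\section{Omitted proofs}

\subsection{Proofs for Section~\ref{sec:rounding}}

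\subsubsection{Proof of Lemma~\ref{lem:orthogonal}}
\label{app:lemma}

\begin{proof}
\emph{Length.}
Let $y:=\sum_\sigma x^{k-1}_{k,\sigma}v_{k,\sigma}$. Since $\|y\|_2^2$ is a
weighted average of the numbers $\langle v_{k,\sigma},y\rangle$, some $\sigma$
of positive weight has $\langle v_{k,\sigma},y\rangle\geq\|y\|_2^2$. Modify
$x^{k-1}$ by moving all the weight of $C_k$ to this $\sigma$. The result lies
in $X_k$, so minimality and~\eqref{eq:size} give
\[
 \|e_k\|_2^2\leq\|v_{k,\sigma}-y\|_2^2
 \leq\|v_{k,\sigma}\|_2^2-\|y\|_2^2\leq(1+D^2)\lambda_k^2.
\]

\emph{Orthogonality.}
Let $k<l$. Both $x^{l-1}$ and $x^l$ are supported in $\supp x^k$. Hence, for
all small $t$ of either sign, $x^k+t(x^l-x^{l-1})$ is a fractional assignment
with the same support as $x^k$, and so lies in $X_k$. Minimality gives
$\|e_k+te_l\|_2\geq\|e_k\|_2$ for all these $t$, which forces
$\langle e_k,e_l\rangle=0$.
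\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:convexification}}
\label{app:convexification}

\begin{proof}
Let $z=\sum_c\mu_c\,(G/c)$ be a convex combination of quotients, and let $H$
be the decomposition. Run~\eqref{eq:rule} from $x^0:=\sum_c\mu_c\mathbf 1_c$.
It ends at an assignment $c^*$, with error $e:=H/c^*-Qx^0=\sum_ke_k$.

The matrix part of $v_{k,\sigma}$ is symmetric, and the sums of its
$p$-entries and of its $W$-entries do not depend on $\sigma$. Thus every move
lies in $U_q$. By Lemma~\ref{lem:orthogonal} the moves are orthogonal, so at
most $r_q$ are nonzero. Using $\lambda_k\leq K/n$ and $\sum_k\lambda_k=1$, we
obtain
\begin{equation}
 \|e\|_2^2=\sum_k\|e_k\|_2^2
 \leq(1+D^2)\sum_{k:\,e_k\neq0}\lambda_k^2
 \leq(1+D^2)\min\Bigl\{r_q\frac{K^2}{n^2},\frac Kn\Bigr\}.
 \label{eq:pythagoras}
\end{equation}
If $q=1$, then $r_q=0$ and $e=0$. If $q\geq2$, then $e$ has
$q^2+q\leq q^2+3q-4=2r_q$ coordinates. In either case Cauchy--Schwarz gives
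\begin{equation}
 \|e\|_1\leq\sqrt{2r_q}\,\|e\|_2
 \leq\sqrt{2(1+D^2)}\,\frac{r_qK}n\leq\frac{2(1+D)r_qK}n.
 \label{eq:cs}
\end{equation}

Each deleted edge removes mass $2/n$ from $W$, so
$\|G/c-H/c\|_s\leq2\varepsilon$ for every $c$ and $s\in\{1,2\}$. Averaging
gives $\|z-Qx^0\|_s\leq2\varepsilon$, and therefore
\[
 \|G/c^*-z\|_s\leq4\varepsilon+\|e\|_s.
\]
Since $\cS_q(G)$ lies inside its hull, \eqref{eq:pythagoras}
and~\eqref{eq:cs} prove the stated bounds. Along a hyperfinite sequence with
$n\to\infty$ they give $\limsup\kappa_{q,s}\leq4\varepsilon$ for every
$\varepsilon>0$.
\end{proof}

\subsubsection{Proof of the claim in Remark~\ref{rem:four}}
\label{app:four}

\begin{proof}
Take the complete graph on $n=D+1$ vertices and delete every edge. Then
$\varepsilon=D/2$, $K=1$, and the last term of~\eqref{eq:l1} equals $2r_q$. The
average of the quotients of the $q$ constant assignments has matrix part
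$W^*=(D/q)I_q$. Any quotient has $W_{ii}=p_i(np_i-1)\leq Dp_i^2$, so
$\min\{W_{ii},D/q\}\leq Dp_i/\sqrt q$. Both $W$ and $W^*$ are nonnegative with
total mass $D$, whence
\[
 \|W-W^*\|_1=2D-2\sum_i\min\{W_{ii},D/q\}\geq4\varepsilon(1-q^{-1/2}).
\]
Given $\alpha<4$, choose $q$ with $4(1-q^{-1/2})>\alpha$. Then
$\kappa_{q,1}>\alpha\varepsilon+2r_q$ for all large $D$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:transfer}}
\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $S,S'$ for the two quotient sets, $P,P'$ for their hulls, and
$\mathbb B_s$ for the closed unit ball of $\|\cdot\|_s$.

If $S\subseteq S'+t\mathbb B_s$, then the convex set $P'+t\mathbb B_s$ contains
$S$ and hence $P$. By symmetry, $\eta_{q,s}\leq\delta_{q,s}$. The other half
of~\eqref{eq:sandwich} is the triangle inequality along $S,P,P',S'$.

An optimizer of $F$ in either of $S,S'$ is within $\delta_{q,s}$ of a point of
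the other set. The optimal values thus differ by at most $L_s\delta_{q,s}$,
which gives~\eqref{eq:transfer}. An affine $F$ has the same extrema on a set
and on its hull, so the same argument for $P,P'$ gives $L_s\eta_{q,s}$. The
explicit bounds follow from Theorem~\ref{thm:convexification}.

It remains to identify $\eta_{q,1}$ with $\eta_q$. A compact convex set is the
intersection of the closed half-spaces containing it. Hence
$P\subseteq P'+t\mathbb B_1$ if and only if
\[
 \min_{z\in S}\langle w,z\rangle\geq
 \min_{z\in S'}\langle w,z\rangle-t\|w\|_\infty
 \quad\text{for all }w\in\mathbb R^{q+q^2}.
\]
Exchanging the two graphs shows that $\eta_{q,1}$ is the supremum, over
$\|w\|_\infty\leq1$, of the absolute difference of these two minima.
Symmetrizing the matrix part of $w$ preserves both minima and does not
increase $\|w\|_\infty$. We may therefore take $w=(a,B/2)$ with $B$ symmetric,
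and the supremum becomes $\eta_q$.
\end{proof}

\end{document}
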